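\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithm,algorithmic,booktabs,enumitem,hyperref}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{assumption}{Assumption}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\operatorname{\mathbb{E}}}
\renewcommand{\Pr}{\operatorname{Pr}}
\newcommand{\calC}{\mathcal{C}}
\newcommand{\calH}{\mathcal{H}}
\newcommand{\calS}{\mathcal{S}}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\ind}[1]{\mathbf{1}_{\{#1\}}}
\newcommand{\sign}{\operatorname{sign}}
\newcommand{\err}{\operatorname{err}}
\newcommand{\polylog}{\operatorname{polylog}}
\newcommand{\OPT}{\mathrm{OPT}}

\title{Localized Perceptron with Soft Thresholding: A Short Proof of Label-Efficient Learning of Halfspaces with Adversarial Noise}
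\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We revisit online active learning of $s$-sparse homogeneous halfspaces in $\R^d$ under isotropic log-concave marginals. Shen (2021) proved that error $\epsilon$ is attainable in polynomial time from $\tilde O(s\cdot\polylog(d,\frac1\epsilon))$ labels and $\tilde O(\frac s\epsilon\cdot\polylog(d))$ samples, even if an adversary corrupts an $\Omega(\epsilon)$ fraction of the labels. We give a short proof of this theorem through a simpler learner, which adds up Perceptron updates in a band, soft-thresholds the result, and narrows the band. The analysis is a single induction on a Euclidean distance. It uses no regret bound, martingale inequality, online-to-batch conversion, uniform convergence or initialization procedure. It also saves logarithmic factors: for constant confidence, $O(s\log\frac1\epsilon\,(\log d+\log\log\frac1\epsilon))$ labels and $O(\frac s\epsilon\log d)$ samples suffice, with $O(d)$ time per sample.
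\end{abstract}

\section{Introduction}

When instances are cheap and labels are costly, a learner should ask only for the labels it needs. When instances arrive in a stream, it should also decide about each one on arrival, without storing it. For halfspaces, a standard way to do both is to query only near the current decision boundary and to apply Perceptron updates~\cite{DKM05,YZ17}.

Shen~\cite{She21} showed that this approach can tolerate adversarial noise, handle every isotropic log-concave marginal, and exploit sparsity, all at once. The proof builds on~\cite{ZSA20} and has several layers. Each phase runs constrained mirror descent with an $\ell_p$ regularizer. A regret bound and a martingale inequality control the average of a potential function over the iterates. A structural lemma relates the potential to angles, and an online-to-batch argument extracts one good halfspace. Since the structural lemma degenerates for iterates that point away from the target, a separate initialization algorithm is designed and analyzed. It is natural to ask \emph{how much of this machinery the theorem needs.}

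We show that all of these layers can be removed. We keep the sampling region, the Perceptron update, and the Cauchy--Schwarz estimate for the noise. Table~\ref{tb:comp} compares the proofs.

\begin{table}[t]
\centering\small
\caption{Efficient active learners of $s$-sparse halfspaces that tolerate adversarial noise $\Omega(\epsilon)$ under isotropic log-concave marginals. The confidence is constant.}
\label{tb:comp}
\vspace{0.1in}
\begin{tabular}{lclp{5.4cm}}
\toprule
Work & Online? & Label complexity & Main tools\\
\midrule
\cite{Zha18} & no & $O(s\log^3\frac d\epsilon\,\log\frac1\epsilon)$ & constrained hinge loss minimization, uniform convergence\\[2pt]
\cite{She21} & yes & $\tilde O(s\log d\,\log^3\frac d\epsilon)$ & mirror descent, martingales, online-to-batch conversion, initialization\\[2pt]
Theorem~\ref{thm:main} & yes & $O(s\log\frac1\epsilon\,(\log d+\log\log\frac1\epsilon))$ & soft thresholding, scalar Bernstein inequality\\
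\bottomrule
\end{tabular}
\end{table}

\subsection{Main results}

Let $\calC$ be the set of unit vectors in $\R^d$ with at most $s$ nonzero entries. For a distribution $D$ on $\R^d\times\{-1,1\}$, write $\err_D(w)=\Pr_D(\sign(w\cdot x)\ne y)$. The hypotheses are those of~\cite{She21}.

\begin{assumption}\label{as:x}
Under $D$, the instance $x$ has a log-concave density, mean zero and identity covariance.
\end{assumption}

\begin{assumption}\label{as:y}
Some $u\in\calC$ has $\err_D(u)\le\nu$.
\end{assumption}

\begin{theorem}[Informal]\label{thm:informal}
Under Assumptions~\ref{as:x} and~\ref{as:y}, with $\nu$ at most a small constant times $\epsilon$, an efficient online active learner finds $\tilde u\in\calC$ that disagrees with $u$ on at most an $\epsilon$ fraction of instances. It uses $O(s\log\frac1\epsilon\,(\log d+\log\log\frac1\epsilon))$ labels and $O(\frac s\epsilon\log d)$ samples.
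\end{theorem}

This recovers the main theorem of~\cite{She21}, which appears there as an existence statement (Theorem~2) and is made formal for the mirror descent learner (Theorem~5). We establish every guarantee of that theorem for a different learner, and make no claim about the mirror descent iterates.

\subsection{Overview of our techniques}

\noindent{\bfseries 1) One averaged step per phase.}
We hold the band fixed during a phase. The updates are then independent, and together they move the current vector $w$ to $w+\alpha\bar g$, where $\bar g$ is an empirical mean with expectation $G$. The vector $G$ has bounded length and correlates with the component of $u$ orthogonal to $w$. Expanding a square, as in the classical analysis of the Perceptron~\cite{Nov62}, shows that the ideal step $w+\alpha G$ improves the error bound by a constant factor.

\vspace{0.1in}
\noindent{\bfseries 2) Sparsity through soft thresholding.}
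With $O(s\log d)$ labels, each coordinate of $\bar g$ is within $O(1/\sqrt s)$ of its mean, but the Euclidean error may be of order $\sqrt{d/s}$. We therefore shrink every coordinate toward zero by the error bound. Afterwards no coordinate is larger in magnitude than in the ideal step, so the sampling error does no harm where $u$ vanishes. Only $s$ coordinates are left to pay for. The argument needs neither sparsity of the iterates nor a bound on their $\ell_1$-norm.

\vspace{0.1in}
\noindent{\bfseries 3) Starting from the origin.}
We measure error by the distance from $u$ to the ray through $w$. At $w=0$ this distance is $1$ and the band is the whole space. The same step that refines a good vector brings the distance below $1$, which means that the angle with $u$ is acute. Hence no initialization is needed.

\subsection{Related works}

Querying in a shrinking band is due to~\cite{BBZ07}, and was developed for log-concave marginals in~\cite{BL13,ABL17}. The Cauchy--Schwarz bound for noise in a band comes from~\cite{ABL17}. Our one-sided band and update are those of~\cite{She21}, which follows~\cite{YZ17}, and Lemma~\ref{lem:cor} is a variant of the correlation lemma of~\cite{She21}. The batch learner of~\cite{Zha18} also fixes the band in each phase and uses the whole space in the first one. The mirror descent framework was streamlined in~\cite{ZL21} for Massart and Tsybakov noise, still with a regret bound and a separate initialization.

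Without sparsity, gradient steps with a shrinking band are analyzed in~\cite{DKTZ22} for Gaussian marginals. For log-concave marginals, \cite{DKTZ20} analyzes stochastic gradient descent on a sigmoid loss; a recent compact treatment is in~\cite{Zhe26}. These two log-concave learners are passive and use a number of labels polynomial in $d/\epsilon$.

The shrinkage property behind Lemma~\ref{lem:soft} is Donoho's~\cite{Don95}. Our first phase is essentially the averaging algorithm~\cite{Ser99,KKMS05}, in the soft-thresholded form used by~\cite{ZYJ14}. Coordinatewise gradient estimates are combined with hard thresholding in~\cite{LLC19}, and hard-thresholded Perceptron steps are analyzed under adversarial flips of Gaussian measurements in~\cite{MM23}. Our contribution is to combine these ideas into one induction that gives the whole theorem.

\paragraph{Roadmap.}
Section~\ref{sec:setup} fixes notation and Section~\ref{sec:alg} describes the learner. Section~\ref{sec:guarantee} derives the main theorem from a statement about one phase, and Section~\ref{sec:conc} concludes. That statement is proved in Appendix~\ref{app:proof}. Appendix~\ref{app:useful} covers the standard probabilistic facts.

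\section{Preliminaries}\label{sec:setup}

The learner knows $s$ and $\epsilon,\delta\in(0,1)$. A call to the oracle $\mathrm{EX}$ draws a fresh pair $(x,y)\sim D$ and shows only $x$; the learner may then query $y$. The sample complexity counts the draws and the label complexity counts the queries. As in~\cite{She21}, an online learner must decide whether to query each instance when it arrives. Time is counted in arithmetic operations.

We write $\norm{\cdot}$ for the Euclidean norm and $t_-=\max(-t,0)$, and we set $\sign(0)=1$. The normalization of $z$ is $z/\norm z$, or $0$ if $z=0$. Hard thresholding $\calH_s$ keeps $s$ entries of largest magnitude and sets the others to zero. Soft thresholding $\calS_\beta$ replaces each entry $t$ by $\sign(t)\max(|t|-\beta,0)$. Our measure of error is
\[
\rho(w):=\min_{t\ge0}\norm{tw-u}\in[0,1],
\]
which is unchanged by normalization. If $w$ is a unit vector with $\rho(w)<1$, then the minimum is attained at $t=u\cdot w>0$, and $\rho(w)=\sqrt{1-t^2}$ is the sine of the angle between $w$ and $u$.

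The band is $X_{w,b}:=\{x:0\le w\cdot x\le b\}$; note that $X_{0,b}=\R^d$. We write $\Pr_{w,b}$ and $\E_{w,b}$ for probability and expectation under $D$ conditioned on $x\in X_{w,b}$. Log-concavity enters only through the following standard estimates (cf.~\cite{BL13,ABL17}), which we prove in Appendix~\ref{app:useful} for completeness.

\begin{lemma}\label{lem:band}
There is an absolute constant $L\ge3$ such that, under Assumption~\ref{as:x}, for all $w$ with $\norm w\in\{0,1\}$ and all $b\in(0,\frac1{18}]$:
\begin{enumerate}[label=(\alph*),itemsep=0pt]
\item $\Pr(x\in X_{w,b})\ge b/L$;
\item $\E_{w,b}(v\cdot x)^2\le L^2$ and $\E_{w,b}\exp(|v\cdot x|/L)\le2$ for every unit vector $v$;
\item $\E_{w,b}(a\cdot x)_-\ge\norm a/L$ whenever $a\cdot w=0$;
\item $\Pr(\sign(v\cdot x)\ne\sign(u\cdot x))\le L\rho(v)$ for every unit vector $v$.
\end{enumerate}
\end{lemma}

\section{Main Algorithm}\label{sec:alg}

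Phase $k$ of Algorithm~\ref{alg:main} has an error bound $r_k$, a band width $b_k$, a step size $\alpha_k$ and a threshold $\alpha_k\lambda$, where
\[
\gamma=\frac1{32L^4},\qquad r_k=(1-\gamma^2)^k,\qquad b_k=\frac{r_k}{8L},\qquad \alpha_k=\frac{r_k}{4L^3},\qquad \lambda=\frac1{16L\sqrt s}.
\]
The number of phases $K$ is the least integer with $r_K\le\epsilon/(2L)$, so $K=O(\log\frac2\epsilon)$. For $0\le k<K$, phase $k$ queries
\[
T_k=\Big\lceil Cs\ln\frac{2d}{\delta_k}\Big\rceil\quad\text{labels, where}\quad\delta_k=\frac{\delta}{4(K-k)^2}
\]
and $C$ is a large absolute constant. We have not tried to keep the constants small.

\begin{algorithm}[h]
\caption{Localized Perceptron with soft thresholding}
\label{alg:main}
\begin{algorithmic}[1]
\STATE $w_0\gets0$.
\FOR{$k=0,1,\dots,K-1$}
\STATE $z\gets w_k$.
\FOR{$t=1,\dots,T_k$}
\STATE Call $\mathrm{EX}$ until $x\in X_{w_k,b_k}$, and query its label $y$. If $y=-1$, set $z\gets z-\frac{\alpha_k}{T_k}x$.
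\ENDFOR
\STATE $w_{k+1}\gets$ the normalization of $\calS_{\alpha_k\lambda}(z)$.
\ENDFOR
\STATE {\bfseries return} $\tilde u\gets$ the normalization of $\calH_s(w_K)$ (any member of $\calC$ if $w_K=0$).
\end{algorithmic}
\end{algorithm}

The halfspace $w_k$ predicts $+1$ throughout its band, so line~5 is the Perceptron update on a mistake of $w_k$. Each instance is processed on arrival in $O(d)$ time and then discarded. The learner stores $O(d)$ numbers and solves no optimization problem.

For the analysis, put $g=-x\ind{y=-1}$ and $G_k=\E_{w_k,b_k}[g]$, and let $\bar g_k$ be the average of $g$ over the $T_k$ examples queried in phase $k$. At the end of that phase, $z=w_k+\alpha_k\bar g_k$. We call phase $k$ \emph{accurate} if $\norm{\bar g_k-G_k}_\infty\le\lambda$. Note also that $\norm{G_k}\le L$, because Lemma~\ref{lem:band}(b) gives $v\cdot G_k\le\E_{w_k,b_k}|v\cdot x|\le L$ for every unit vector $v$.

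\section{Performance Guarantee}\label{sec:guarantee}

The formal version of Theorem~\ref{thm:informal} is as follows.

\begin{theorem}[Main result]\label{thm:main}
Let Assumptions~\ref{as:x} and~\ref{as:y} hold with $\nu\le c_0\epsilon$, where $c_0=1/(64L^7)$. With probability at least $1-\delta$, Algorithm~\ref{alg:main} returns $\tilde u\in\calC$ with
\[
\Pr_D\big(\sign(\tilde u\cdot x)\ne\sign(u\cdot x)\big)\le\epsilon,
\]
using $O\big(s\log\frac2\epsilon\,(\log\frac{2d}\delta+\log\log\frac4\epsilon)\big)$ labels, $O\big(\frac s\epsilon\log\frac{2d}\delta\big)$ samples and $O\big(\frac{sd}\epsilon\log\frac{2d}\delta\big)$ time.
\end{theorem}

\begin{remark}
The explicit bounds in~\cite{She21} are $\tilde O(s\log d\,\log^3\frac d{\epsilon\delta})$ labels, $\tilde O(\frac s\epsilon\log^4\frac d\delta)$ samples and time polynomial in $d$, $\frac1\epsilon$ and $\log\frac1\delta$. Theorem~\ref{thm:main} implies all three. Taking $s=d$ gives the result for non-sparse halfspaces.
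\end{remark}

\subsection{Implications to agnostic learning}

Let $\OPT=\min_{w\in\calC}\err_D(w)$. If $\OPT$ is large compared with $\epsilon$, the late phases may fail to make progress, but their steps are too short to undo the earlier ones. Thus the learner needs no knowledge of $\OPT$. The following corollary is proved in Appendix~\ref{app:agnostic} and is not used for Theorem~\ref{thm:main}.

\begin{corollary}\label{cor:agnostic}
Under Assumption~\ref{as:x} alone, with probability at least $1-\delta$, Algorithm~\ref{alg:main} returns $\tilde u\in\calC$ with $\err_D(\tilde u)\le O(\OPT)+\epsilon$, within the resource bounds of Theorem~\ref{thm:main}.
\end{corollary}

\subsection{Proof of Theorem~\ref{thm:main}}

The induction step is a deterministic statement, proved in Appendix~\ref{app:phase}.

\begin{theorem}\label{thm:phase}
Let Assumptions~\ref{as:x} and~\ref{as:y} hold with $\nu\le r_k/(32L^6)$. If phase $k$ is accurate and $\rho(w_k)\le r_k$, then $\rho(w_{k+1})\le r_{k+1}$.
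\end{theorem}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
\emph{The good event.} Condition on the history before phase $k$. The examples queried in the phase are independent with law $\Pr_{w_k,b_k}$, and $|g_j|\le|x_j|$ for each coordinate $j$. By Lemma~\ref{lem:band}(b) and Bernstein's inequality (Lemma~\ref{lem:bernstein}), the phase is inaccurate with probability at most $2d\exp(-cT_k\lambda^2/L^2)$. By Lemma~\ref{lem:band}(a) and the Chernoff bound, it needs more than $n_k=\lceil2LT_k/b_k\rceil$ draws with probability at most $e^{-T_k/4}$. Both probabilities are at most $\delta_k$ once $C\ge\max(256L^4/c,4)$. Since $2\sum_k\delta_k\le\delta$, with probability at least $1-\delta$ every phase $k$ is accurate and uses at most $n_k$ draws. We assume this event from now on.

\emph{Error.} For $k<K$ we have $r_k>\epsilon/(2L)$, and hence $\nu\le r_k/(32L^6)$. Starting from $\rho(w_0)=1=r_0$, Theorem~\ref{thm:phase} gives $\rho(w_K)\le r_K\le\epsilon/(2L)$. For every $t\ge0$, the vector $t\calH_s(w_K)$ is a nearest $s$-sparse vector to $tw_K$. As $u$ is $s$-sparse, the triangle inequality gives $\norm{t\calH_s(w_K)-u}\le2\norm{tw_K-u}$. Thus $\rho(\tilde u)\le2\rho(w_K)$, which is also true when $w_K=0$. By Lemma~\ref{lem:band}(d),
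\begin{equation}\label{eq:round}
\Pr_D\big(\sign(\tilde u\cdot x)\ne\sign(u\cdot x)\big)\le2L\rho(w_K),
\end{equation}
and the right-hand side is at most $\epsilon$.

\emph{Cost.} The number of labels is $\sum_kT_k=O(sK\log\frac{2dK}\delta)$, as claimed. Writing $j=K-k$ and using $r_{K-1}>\epsilon/(2L)$, we have $1/b_k\le16L^2(1-\gamma^2)^{j-1}/\epsilon$. So the number of samples is at most
\[
\sum_kn_k\le O\Big(\frac s\epsilon\Big)\sum_{j\ge1}(1-\gamma^2)^{j-1}\ln\frac{8dj^2}\delta=O\Big(\frac s\epsilon\log\frac{2d}\delta\Big).
\]
Each draw, thresholding and normalization takes $O(d)$ time.
\end{proof}

\section{Conclusion and Future Works}\label{sec:conc}

Noise tolerance, label efficiency and attribute efficiency all follow from one Euclidean contraction, because soft thresholding confines the cost of sampling error to the support of the target. Our learner draws fresh labels in every phase, and so pays the product $s\log d\cdot\log\frac1\epsilon$. It would be interesting to know whether an equally simple learner can manage with $O(s(\log d+\log\frac1\epsilon))$ labels.

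\appendix

\section{Proof Details}\label{app:proof}

Assumptions~\ref{as:x} and~\ref{as:y} are in force throughout this appendix.

\subsection{Analysis of one phase}\label{app:phase}

First, the expected update points along the component of $u$ orthogonal to $w$.

\begin{lemma}\label{lem:cor}
Let $\norm w\in\{0,1\}$, $b\in(0,\frac1{18}]$ and $\nu\le b/(4L^5)$. If $u=\tau w+a$ with $\tau\in[0,1]$ and $a\cdot w=0$, then
\[
\E_{w,b}[a\cdot g]\ge\frac{\norm a}{2L}-b.
\]
\end{lemma}

\begin{proof}
Let $N$ be the event $y\ne\sign(u\cdot x)$. Outside $N$ we have $\ind{y=-1}=\ind{u\cdot x<0}$, and in the band we have $a\cdot x\le u\cdot x\le a\cdot x+b$. Hence, in the band,
\[
a\cdot g+|a\cdot x|\,\mathbf 1_N\ \ge\ -(a\cdot x)\ind{u\cdot x<0}\ \ge\ (u\cdot x)_-\ \ge\ (a\cdot x)_--b.
\]
The last expression has mean at least $\norm a/L-b$ by Lemma~\ref{lem:band}(c). By Lemma~\ref{lem:band}(a), $\Pr_{w,b}(N)\le L\nu/b\le1/(4L^4)$. The Cauchy--Schwarz inequality and Lemma~\ref{lem:band}(b) then give $\E_{w,b}[|a\cdot x|\mathbf 1_N]\le L\norm a\cdot\frac1{2L^2}=\frac{\norm a}{2L}$. Subtracting proves the claim.
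\end{proof}

Second, the thresholded empirical step is almost as good as the ideal step.

\begin{lemma}\label{lem:soft}
If phase $k$ is accurate, then for every $\tau\ge0$,
\[
\rho(w_{k+1})\le\norm{\tau(w_k+\alpha_kG_k)-u}+\frac{\tau\alpha_k}{8L}.
\]
\end{lemma}

\begin{proof}
Let $\beta=\alpha_k\lambda$, $m=w_k+\alpha_kG_k$ and $z'=\calS_\beta(w_k+\alpha_k\bar g_k)$. By accuracy, the $j$th entry of $w_k+\alpha_k\bar g_k$ is within $\beta$ of $m_j$. Therefore $|z'_j|\le|m_j|$ and $|z'_j-m_j|\le2\beta$. Using the first bound where $u_j=0$ and the second elsewhere, we get
\[
|\tau z'_j-u_j|\le|\tau m_j-u_j|+2\tau\beta\,\ind{u_j\ne0}\qquad\text{for all }j.
\]
Hence $\rho(w_{k+1})=\rho(z')\le\norm{\tau z'-u}\le\norm{\tau m-u}+2\tau\beta\sqrt s$, and $2\beta\sqrt s=\alpha_k/(8L)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:phase}]
Write $r=r_k$. Let $\tau=1$ if $k=0$ and $\tau=u\cdot w_k$ otherwise, and put $a=u-\tau w_k$. Then
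\[
a\cdot w_k=0,\qquad\norm a=\rho(w_k)\le r,\qquad\gamma\le\tau\le1.
\]
For $k=0$ this holds because $w_0=0$. For $k\ge1$ we have $\rho(w_k)\le1-\gamma^2<1$, so $w_k$ is a unit vector, $\tau w_k$ is the point of its ray nearest to $u$, and $\tau=\sqrt{1-\rho(w_k)^2}\ge\gamma$.

Let $h=\tau\alpha_k\le r/(4L^3)$. Lemma~\ref{lem:cor} applies, since $b_k/(4L^5)=r/(32L^6)$. Together with $\norm{G_k}\le L$, it gives
\begin{align*}
\norm{a-hG_k}^2&\le\norm a\Big(\norm a-\frac hL\Big)+2hb_k+h^2L^2\\
&\le r\Big(r-\frac hL\Big)+\frac{hr}{4L}+\frac{hr}{4L}\ \le\ \Big(r-\frac h{4L}\Big)^2,
\end{align*}
where the second step uses $\norm a\le r$ and $h/L\le r$. Since $\tau(w_k+\alpha_kG_k)-u=hG_k-a$, Lemma~\ref{lem:soft} yields
\[
\rho(w_{k+1})\le r-\frac h{4L}+\frac h{8L}=(1-\tau\gamma)\,r\le(1-\gamma^2)\,r=r_{k+1}.\qedhere
\]
\end{proof}

\subsection{Analysis of the agnostic case}\label{app:agnostic}

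\begin{proof}[Proof of Corollary~\ref{cor:agnostic}]
Let $u\in\calC$ attain $\nu=\OPT$. In the proof of Theorem~\ref{thm:main}, the good event, the cost bounds and~\eqref{eq:round} do not use the size of $\nu$. So it suffices to show that $\rho(w_K)\le r_K+O(\nu)$ when all phases are accurate.

If $\nu\le r_k/(32L^6)$ for all $k<K$, then $\rho(w_K)\le r_K$ as before. Otherwise let $i$ be the first index for which this fails. Theorem~\ref{thm:phase} gives $\rho(w_i)\le r_i<32L^6\nu$. Moreover, every accurate phase satisfies $\rho(w_{k+1})\le\rho(w_k)+r_k$. This is trivial if $\rho(w_k)=1$, and otherwise follows from Lemma~\ref{lem:soft} with $\tau=u\cdot w_k$ and from $\norm{G_k}\le L$. Summing over $k\ge i$ gives $\rho(w_K)\le(1+\gamma^{-2})r_i=O(\nu)$.
\end{proof}

\section{Useful Lemmas}\label{app:useful}

Besides the Chernoff bound, we quote two published results.

\begin{lemma}[Bernstein's inequality; {\cite[Section~2.8]{Ver18}}]\label{lem:bernstein}
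There is an absolute constant $c>0$ such that, if $Z_1,\dots,Z_T$ are i.i.d.\ with $\E\exp(|Z_1|/L)\le2$ and $0<\lambda\le L$, then $\Pr\big(|\frac1T\sum_tZ_t-\E Z_1|>\lambda\big)\le2\exp(-cT\lambda^2/L^2)$.
\end{lemma}

\begin{lemma}[{\cite[Theorems~5.1 and~5.14]{LV07}}]\label{lem:lv}
Under Assumption~\ref{as:x}, the coordinates of $x$ along one or two orthonormal directions have a log-concave density $p$, with $p\le2^{17}$ everywhere and $p(\xi)\ge2^{-16}$ for $\norm\xi\le\frac19$.
\end{lemma}

\begin{proof}[Proof of Lemma~\ref{lem:band}]
Let $R=2^{21}$ and $L=4R^3$. We first check that every density $p$ as in Lemma~\ref{lem:lv} satisfies
\begin{equation}\label{eq:p}
R^{-1}\ind{\norm\xi\le1/9}\le p(\xi)\le Re^{-\norm\xi/R}.
\end{equation}
Only the upper bound for $\norm\xi\ge R$ needs an argument. The convex set $\{p\ge2^{-16}/e\}$ has volume at most $2^{16}e<R/9$ and contains the ball of radius $\frac19$ about $0$. It contains no point of norm $R$, since the convex hull of such a point and the ball has volume at least $R/9$. So $p\le p(0)/e$ on the sphere of radius $R$, and concavity of $\log p$ along rays gives $p(\xi)\le p(0)e^{-\norm\xi/R}$ beyond it.

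\emph{Part (a).} If $w=0$, the band has mass $1$. If $\norm w=1$, its mass lies in $[b/R,\,Rb]$ by~\eqref{eq:p}.

\emph{Part (c).} Let $v$ be a unit vector with $v\cdot w=0$, and let $q$ be the density of $v\cdot x$ under $\Pr_{w,b}$. Then
\begin{equation}\label{eq:q}
R^{-2}\ind{|t|\le1/18}\le q(t)\le R^2e^{-|t|/R}.
\end{equation}
For $w=0$ this is immediate from~\eqref{eq:p}. For $\norm w=1$, apply~\eqref{eq:p} to $(w\cdot x,v\cdot x)$, integrate the first coordinate over $[0,b]$, and divide by the mass of the band. The lower bound in~\eqref{eq:q} gives $\E_{w,b}(v\cdot x)_-\ge1/(648R^2)\ge1/L$, and (c) follows by scaling.

\emph{Part (b).} Write a unit vector $v$ as $(v\cdot w)w+v'$, where $v'\cdot w=0$ and $\norm{v'}\le1$. In the band, $|v\cdot x|\le1+|v'\cdot x|$. The upper bound in~\eqref{eq:q} thus gives $\E_{w,b}\exp(|v\cdot x|/(2R))\le8R^3$. Since $t^2\le8R^2e^{|t|/(2R)}$, the second moment is at most $64R^5\le L^2$. By Jensen's inequality, $\E_{w,b}\exp(|v\cdot x|/L)\le(8R^3)^{2R/L}\le2$.

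\emph{Part (d).} The claim is trivial if $\rho(v)\in\{0,1\}$. Otherwise $u$ and $v$ form an angle $\theta\in(0,\frac\pi2)$ with $\sin\theta=\rho(v)$. In the plane they span, the two signs differ on two wedges of angle $\theta$. By~\eqref{eq:p} in polar coordinates, these have mass at most $2\theta\int_0^\infty Re^{-t/R}\,t\,dt=2R^3\theta\le\pi R^3\sin\theta\le L\rho(v)$.
\end{proof}

\end{document}
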